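\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem 1 (full statement)}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}

\begin{document}
\title{Test Set Sizing for ReLU Networks and Regression Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact leading term of the training set size that optimizes the integrity metric, for least squares over any fixed ReLU network with bounded weights and any true function that the network can represent. With $m$ data points it is $(\lambda mL(m^{2/3}))^{2/3}$, where $L$ is $1$, $\log\log$ or $\log$, and $\lambda>0$ does not depend on the noise level. The main step is an exact learning curve. After training on $p$ points with noise variance $\sigma^2$, the excess risk divided by $\sigma^2L(p)/p$ converges. When $L\ne1$ the limit is the constant $\lambda$, for which we give a variational formula. No identifiability or nondegeneracy is assumed. For a regression tree with $s$ more leaves than it needs, in any dimension, the optimal size is asymptotic to $(2m\log\log m)^{2/3}$ if $s=1$ and to $(\frac43\lfloor s/2\rfloor m\log m)^{2/3}$ if $s\ge2$. A single formula computed from the data estimates the optimal size consistently in all these cases.
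\end{abstract}

\section{Introduction}

Anyone who fits a model to $m$ observations must decide how many of them, $p$, to use for training. Dubbs \cite{D1} proposed choosing $p$ to bring the test error as close as possible to the true noise variance, a criterion he called the {\it integrity metric}. For Gaussian linear regression with $n$ features he found $p\sim(n(n+2))^{1/3}m^{2/3}$, and he asked whether the order $m^{2/3}$ is a general law. After reaching the same answer for ridge regression, he singled out deep networks and trees as the cases to be settled \cite{D2}. This paper settles both for least squares, down to the leading constant. The exponent $2/3$ survives, but spare capacity can multiply the training set by an unbounded factor.

The exponent $2/3$ already appears in \cite{LG}. To go beyond regular models one needs the precise size of the excess risk when the parameters are not identifiable. Watanabe \cite{Wa} obtains it for analytic models on compact parameter sets, where its order is $1/p$. ReLU networks are not analytic. For them \cite{NW} bounds the Bayesian free energy, while the recent local complexity bounds of \cite{MI} leave them open. Hartigan \cite{Ha} observed that likelihood ratios can diverge without identifiability, and Fukumizu \cite{Fu} proved a lower bound of order $\log p$ for perceptrons with two redundant units. Exact constants are classical in special problems, such as $2\log\log p$ for one spurious change point \cite{DE} and $2\log p$ for one spurious window \cite{SV}. The three scales are therefore familiar. Our contribution is that an exact constant exists for every architecture and every true function, and that it governs the error on new data.

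The proof cuts a network into polynomial pieces supported on simplices, and regards each simplex as a point of the affine group. Distant points see almost independent noise. Fitting the noise then resembles maximizing the nonhierarchical random energy model of Bolthausen and Kistler \cite{BK}, except that the allowed configurations form an arbitrary semialgebraic set. We bound the maximum from above by covers and from below by spread measures, in the sense of Talagrand \cite{Ta}. The difficulty is to show that the two bounds meet and do not oscillate with $p$. For this we produce the cover or the measure in a bounded number of rounds, an idea taken from local covering algorithms \cite{KMW}, and show that each round can be carried out in an o-minimal structure. The passage from Gaussian suprema to the least squares error follows the principle of \cite{Ch2}.

Here is the setting. The data are i.i.d., with $y_i=f_0(x_i)+\sigma\epsilon_i$ and $\sigma>0$. The $x_i$ have a continuous positive density $\varphi$ on a compact convex polytope $\X\subset\mathbb R^n$, and the $\epsilon_i$ are standard Gaussians independent of them. The model $\mathcal F$ contains $f_0$, and both stay fixed as $m$ grows. Let $\hat f_p$ be any measurable minimizer over $\mathcal F$ of the squared error on the first $p$ points. Its excess risk is $\Delta_p=\|\hat f_p-f_0\|^2$, with the norm of $L^2(\varphi)$. Let $p^*(m)$ be any minimizer over $1\le p<m$ of the integrity metric
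\[
I_m(p)=E\Big[\Big(\frac1{m-p}\sum_{i>p}(y_i-\hat f_p(x_i))^2-\sigma^2\Big)^2\Big].
\]

A {\it network} is a family $\{f_\theta:\theta\in\Theta\}$ of more than one function with the following properties. The set $\Theta$ is compact, connected and semialgebraic. The map $(\theta,x)\mapsto f_\theta(x)$ is continuous and semialgebraic. For each $\theta$, $\X$ can be tiled by a bounded number of simplices on which $f_\theta$ is a polynomial of bounded degree. This includes every ReLU architecture with weights in a box, with or without convolutions, skip connections and max pooling.

A {\it tree model with $s$ spare leaves} has $\X=[0,1]^n$. It consists of the binary trees with splits $x^{(j)}\le t$, leaf values in $[-B,B]$, and at most $k_0+s$ leaves. Here $k_0$ is the least number of leaves that represents $f_0$, and we assume $\max|f_0|<B$.

\begin{theorem}\label{main}
For every network and every $f_0$ in it, there are $L\in\{1,\log\log,\log\}$ and $\lambda\in(0,\infty)$, neither depending on $\sigma$, such that
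\[
p^*(m)\sim\big(\lambda\,m\,L(m^{2/3})\big)^{2/3}.
\]
The same holds for a tree model, with $L=\log\log$ and $\lambda=2$ if $s=1$, and with $L=\log$ and $\lambda=2\lfloor s/2\rfloor$ if $s\ge2$.
\end{theorem}

Subsection~\ref{primary} states the theorem in full, together with the learning curve.

\section{Results}

\subsection{Background from probability and real algebraic geometry}

Put $\G=\mathcal F-f_0$ and $\G_r=\{g\in\G:\|g\|\le r\}$. After rescaling $y$ we may assume that $|g|\le1$ for all $g\in\G$. Write
\[
|g|_p^2=\sum_{i\le p}g(x_i)^2,\qquad W_p(g)=\sum_{i\le p}\epsilon_ig(x_i),\qquad Z_p(g)=2\sigma W_p(g)-|g|_p^2 .
\]
Then $\hat g=\hat f_p-f_0$ maximizes $Z_p$, and $Z_p(\hat g)/\sigma^2\ge0$ is the likelihood ratio statistic. Expectation over the noise alone is $E_\epsilon$. The letters $c,C$ denote positive constants that do not depend on sample sizes or radii, and $\asymp$ means equality up to such factors. We set $L=1$ wherever it would be smaller or undefined.

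We use the inequalities of Dudley, Slepian and Sudakov--Fernique, and the uniform entropy bound for VC-subgraph classes \cite{VW}. We also use Gaussian concentration: the supremum $S$ of a centered Gaussian process with variances at most $v$ satisfies $\log Ee^{t(S-ES)}\le t^2v/2$ for all real $t$. Finally, if two centered Gaussian vectors of length $N$ have increment variances that differ by at most $\gamma$, their expected maxima differ by at most $\sqrt{\gamma\log N}$ \cite{Ch1}.

Call a set or function depending on a small number $r>0$ {\it tame} if it is semialgebraic in its other variables and in finitely many functions of $r$ definable in $(\mathbb R,+,\cdot,\exp)$.

\begin{proposition}\label{sa}
\begin{enumerate}
\item[(a)] \cite{BCR} Semialgebraic sets are closed under first-order definitions and have semialgebraic choice functions. A continuous semialgebraic function on a compact set is H\"older. As $r\downarrow0$, a nonnegative semialgebraic function of $r$ either vanishes or is asymptotic to some $cr^q$. Only finitely many exponents $q$ occur in a semialgebraic family.
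\item[(b)] \cite{DS} Given finitely many semialgebraic functions of $(u,x)\in\mathbb R^N\times\mathbb R$, there is a finite partition into semialgebraic cells with the following property. On each cell whose $x$-fibers are open intervals, there is a semialgebraic center $x_0(u)$ outside the fiber such that each function equals $\alpha(u)|x-x_0(u)|^qU(u,x)$, with $\alpha$ semialgebraic, $q\in\mathbb Q$ and $|U-1|<1/2$.
\item[(c)] \cite{Wi} An inequality between tame functions of $r$ either holds for all small $r$ or fails for all small $r$.
\end{enumerate}
\end{proposition}

Part (a) has a consequence in two variables. If $\phi\ge0$ is semialgebraic on $(0,1]^2$, then for some $C,q,q'$,
\begin{equation}\label{cusp}
\phi\equiv0\quad\text{or}\quad\phi(r,\delta)\asymp r^q\delta^{q'}\qquad\text{on the cusp }\{\delta<1/C,\ r<\delta^C\}.
\end{equation}
Indeed, the exponent $q$ of $\phi(\cdot,\delta)$ is constant for small $\delta$. The leading coefficient is semialgebraic in $\delta$, as is the value of $r$ below which the leading term is correct to a factor of two. Apply (a) to both.

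Semialgebraic integrals are polynomials in subanalytic functions and their logarithms \cite{CLR}. We need a version without cancellation. Let the parameter $u$ include a number $R\ge3$. A {\it log-sum} is a finite sum $\sum_i\alpha_i\prod_j\log\beta_{ij}$, where $\alpha_i\ge0$ and $e\le\beta_{ij}\le R^C$ are semialgebraic.

\begin{lemma}\label{vol}
If $F(u,x)$ is semialgebraic and $0\le F\le R$, then $R^{-1}+\int_{[-R,R]^N}F\,dx$ is $\asymp$ a log-sum in $u$.
\end{lemma}

\begin{proof}
By induction it is enough to integrate one term $\alpha\prod_j\log\beta_j\le R^C$ over one variable $x\in[-R,R]$, with an additive error smaller than any prescribed power of $R$. Apply Proposition~\ref{sa}(b), and on one cell let $v=|x-x_0(u)|$. Discard the part where $v<R^{-M}$, for a large constant $M$, and let $(v_0,v_1)$ be the remaining range. There $\alpha\asymp\alpha_0(u)v^q$. Each $\log\beta_j$ is comparable to an affine function of $\log v$ that has bounded slope and is at least $1$. The integral is therefore comparable to $\kappa$ times the integrand at $v_*$, where
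\[
\begin{array}{lll}
q>-1:&\kappa=v_1-v_0,&v_*=(v_0+v_1)/2,\\
q<-1:&\kappa=\min(v_0,v_1-v_0)/2,&v_*=v_0+\kappa,\\
q=-1:&\kappa=v_*\log(v_1/v_0),&v_*=\sqrt{v_0v_1}.
\end{array}
\]
In the first two cases, exponential decay in $\log v$ dominates the affine factors. In the third, a positive affine function is at most twice its midpoint value, and at least half of that value on the middle half of the interval. To finish, use $\log t\asymp(1-1/t)\log(et)$ with $t=v_1/v_0\le R^C$.
\end{proof}

Now take a tame family of subsets of $[-r^{-C},r^{-C}]^N$, and measure volume with a semialgebraic density that is at most $r^{-C}$ on them. For any fixed $\eta,M>0$ there is a tame function $V$ such that, for small $r$ and uniformly over the family,
\begin{equation}\label{proxy}
\mathrm{vol}\le V\le(\log(1/r))^\eta\,(\mathrm{vol}+r^M).
\end{equation}
To see this, apply Lemma~\ref{vol} with $R$ a large power of $1/r$. Round each $\log\beta_{ij}$ up to an integer power of $(\log R)^{\eta'}$, for a small $\eta'$, and multiply the sum by a constant. The rounding only compares $\beta_{ij}$ with finitely many numbers $\exp((\log R)^{h\eta'})$, $h\in\mathbb N$, so the result is tame.

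\subsection{The Gaussian width of a network}

Let $W$ be the centered Gaussian process on $L^2(\varphi)$ whose covariance is the inner product. We want the asymptotics of
\[
w(r)=r^{-1}E\sup_{g\in\G_r}W(g).
\]
Until the last step of Theorem~\ref{width} we assume that $\varphi$ is a polynomial. The integral of a polynomial against $\varphi$ over a simplex is then semialgebraic in the coefficients and the vertices.

Fix $k$ so that every $g\in\G$ is a polynomial of degree at most $k$ on each simplex of some tiling of $\X$ by $k$ simplices. An {\it atom} is a function $e=P1_S$ with $\|e\|=1$, where $S\subset\X$ is a simplex and $P$ is such a polynomial. A {\it place} of $e$ is an affine map $T$ that takes the standard simplex onto $S$. Each $g\in\G_r$ thus has {\it representations}
\begin{equation}\label{rep}
g=r\sum_{j=1}^ka_j'e_j,\qquad a_j'\ge0,\quad\sum_j(a_j')^2\le1,
\end{equation}
in which the simplices of the atoms tile $\X$. In particular the $e_j$ are orthonormal.

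Let $\Gamma$ be the group of invertible affine maps of $\mathbb R^n$. Its left Haar measure, written $|\cdot|$, has the semialgebraic density $|\det T|^{-n-1}$. Fix a compact symmetric semialgebraic neighborhood $\Omega$ of the identity. Every compact subset of $\Gamma$ is covered by finitely many left translates of any neighborhood of the identity; we use this freely.

\begin{lemma}\label{atoms}
(a) For compact $K\subset\Gamma$, any $T$ and $\delta\le1$, the atoms with a place in $TK$ are covered by $C_K\delta^{-C}$ balls of radius $\delta$.
(b) For each $\eta>0$ there is a compact $K$ such that atoms with places $T$ and $T'\notin TK$ satisfy $|\langle e,e'\rangle|\le\eta$.
\end{lemma}

\begin{proof}
The norm is comparable to the Lebesgue $L^2$ norm, so an affine change of variables reduces both claims to $T=\mathrm{id}$. In (a) the atoms then depend in a H\"older way on finitely many bounded parameters.

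For (b), equivalence of norms on polynomials gives $|e|\le C\,\mathrm{vol}(S)^{-1/2}$. Hence
\[
|\langle e,e'\rangle|\le C\,\mathrm{vol}(S\cap S')\big/\sqrt{\mathrm{vol}(S)\,\mathrm{vol}(S')},
\]
and the right side is affine invariant. Suppose that it exceeds $\eta$ and that $S$ is standard. With constants depending on $\eta$, we get $\mathrm{vol}(S')\asymp1$, and $S\cap S'$ contains a ball of radius $c$. A convex set of bounded volume that contains this ball has bounded diameter. So $T'$ is bounded and its determinant is bounded away from zero.
\end{proof}

For $d\le k$ and $a\in(0,1]^d$, let $A_r(a)\subset\Gamma^d$ be the set of tuples of places of $e_1,\dots,e_d$, over all representations \eqref{rep} with $a_j'\ge a_j$ for $j\le d$. This set is semialgebraic jointly with $r$ and $a$. The case $d=1$ determines the scale $L$. From now on we write $\ell=L(r^{-2})$.

\begin{lemma}\label{scale}
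There is $L\in\{1,\log\log,\log\}$ such that, for $r,\delta\le1$, the set $A_r(\delta)$ is covered by $(e^\ell/\delta)^C$ sets $T\Omega$, and $\G_r/r$ is covered by $(e^\ell/\delta)^C$ balls of radius $\delta$. If $L\neq1$, then also $|A_r(\delta_0)\Omega|\ge e^{c\ell}$ for some $\delta_0$ and all small $r$.
\end{lemma}

\begin{proof}
The number of translates of $\Omega$ needed to cover $A_r(\delta)$ is comparable to $N(r,\delta)=|A_r(\delta)\Omega|$. Since $|g|\le1$, the simplices in question have volume at least $c(r\delta)^2$. They lie in $\X$, so $N\le(2/(r\delta))^C$. By Lemma~\ref{vol}, with $R$ a power of $2/(r\delta)$, the function $1+N$ is comparable to a log-sum. Apply \eqref{cusp} to all its $\alpha_i$ and $\beta_{ij}$, and drop the terms that vanish on the cusp.

If some $\alpha_i$ has a negative exponent in $r$, take $L=\log$. If not, but some $\alpha_i$ has exponent zero while one of its $\beta_{ij}$ has a negative exponent, take $L=\log\log$. In the remaining case every term is at most $C\delta^{-C}$ on the cusp, and we take $L=1$. In each case the stated bounds on $N$ hold on the cusp. The upper bound extends to $r\ge\delta^C$ by the crude estimate, and to $\delta\ge1/C$ by monotonicity.

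To cover $\G_r/r$, discard the terms of \eqref{rep} with $a_j'<\delta/(2k)$ and apply Lemma~\ref{atoms}(a) to the others.
\end{proof}

Dudley's bound now gives $w(r)\le C\sqrt\ell$. Suppose that $L\ne1$. For a nonempty $J\subset\{1,\dots,d\}$, a {\it $J$-cylinder} is a set
\[
\mathcal C_J(T)=\{T'\in\Gamma^d:T_j'\in T_j\Omega\text{ for all }j\in J\}.
\]
Given $z\in[0,\infty)^d$, its {\it weight} is $\pi_J=\exp(-\ell\sum_{j\in J}z_j)$. Call $(a,z)$ {\it admissible} if, for every $\eta>0$ and all small $r$, some finitely supported probability measure on $A_r(a)$ gives every $J$-cylinder mass at most $e^{\eta\ell}\pi_J$, for all $J$. Define
\begin{equation}\label{lambda}
\lambda=2\sup\Big\{\Big(\sum_{j\le d}a_j\sqrt{z_j}\Big)^2:\ d\le k,\ (a,z)\text{ admissible}\Big\}.
\end{equation}
By definition, a failure of admissibility concerns only some sequence of radii. The next lemma turns it into an obstruction at every small radius. This is the reason that the limit exists.

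\begin{lemma}\label{dich}
If $(a,z)$ is not admissible, there is $\eta>0$ such that, for all small $r$, the set $A_r(a)$ is covered by cylinders of total weight at most $e^{-\eta\ell}$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and put $\Lambda=e^{\eta\ell}\ge(\log(1/r))^\eta$. Constants may depend on $a,z,\eta$. We show that either a measure with cylinder masses at most $\Lambda^7\pi_J$ exists for all small $r$, or a cover of weight at most $\Lambda^{-1}$ exists for all small $r$. The first alternative cannot hold for every $\eta$, so this suffices.

Let $E_0=A_r(a)\cdot(\Omega\times\dots\times\Omega)$. Lemma~\ref{scale} gives $|E_0|\le e^{C\ell}$. Choose a fixed integer $h$ so large that the numbers $\kappa_i=\Lambda^{i-h}$ satisfy $\kappa_0|E_0|\le\min_J\pi_J$. Choose $M$ with $2r^M\le\Lambda^{-6}\min_J\pi_J$.

We define tame sets $E_0\supset E_1\supset\dots\supset E_h$. Given $E_i$, use \eqref{proxy} to obtain tame approximations $V_{i,J}(T)$ of $|E_i\cap\mathcal C_J(T)|$ and $V_i$ of $|E_i|$. Set
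\[
E_{i+1}=\{T\in E_i:\kappa_{i+1}V_{i,J}(T)\le\pi_J\text{ for all }J\}.
\]
Then $\kappa_i|E_i\cap\mathcal C_J(T)|\le\pi_J$ for $T\in E_i$. It follows that
\begin{equation}\label{spread}
\kappa_i|E_i\cap\mathcal C_J(T)|\le C\pi_J\qquad\text{for every }T\in\Gamma^d,
\end{equation}
because the intersection is covered by boundedly many $J$-cylinders centered in $E_i$. By Proposition~\ref{sa}(c), each inequality $\kappa_iV_i\ge\Lambda^{-4}$ is eventually true or eventually false.

Suppose that one of them is eventually true. Then $\kappa_i|E_i|\ge\Lambda^{-6}$. Take normalized Haar measure on $E_i$, cut $E_i$ into finitely many pieces that each lie in a product of translates of $\Omega$, and move the mass of each piece to a point of $A_r(a)$ adjacent to it. Each coordinate moves by an element of a fixed compact set. By \eqref{spread}, the resulting cylinder masses are at most $C\Lambda^6\pi_J\le\Lambda^7\pi_J$.

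Otherwise $\kappa_i|E_i|<\Lambda^{-4}$ for all $i\le h$ and all small $r$. In particular $|E_h|<|\Omega|^d$. So for each $T\in A_r(a)$, some point of $\prod_jT_j\Omega$ has been removed. A point $T'$ removed from $E_i$ on account of $J$ satisfies
\[
|E_i\cap\mathcal C_J(T')|\ge\frac{\pi_J}{2\Lambda\kappa_{i+1}}.
\]
A maximal disjoint family of such cylinders therefore has total weight at most $2\Lambda\kappa_{i+1}|E_i|\le2\Lambda^{-2}$. Take one family for each $i$ and $J$. After $\Omega$ is enlarged to $\Omega\Omega\Omega$, these families cover $A_r(a)$. This gives a cover by ordinary cylinders of weight at most $C\Lambda^{-2}\le\Lambda^{-1}$.
\end{proof}

\begin{theorem}\label{width}
If $L\ne1$, then $w(r)^2/L(r^{-2})$ converges to a limit $\lambda\in(0,\infty)$ as $r\downarrow0$. For polynomial $\varphi$ the limit is \eqref{lambda}. For continuous $\varphi$ it is the limit of the constants of polynomials that converge uniformly to $\varphi$.
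\end{theorem}

\begin{proof}
{\it Lower bound.} Let $(a,z)$ be admissible. Fix $\eta$, let $\nu$ be the corresponding measure, and take $K$ from Lemma~\ref{atoms}(b). Choose a representation for each $T$ in the support of $\nu$. Put $t_j=\sqrt{2z_j\ell}$ for $j\le d$ and $t_j=0$ for $j>d$. Let $F_T$ be the event that $W(e_j)\ge t_j$ for all $j\le k$. These events have a common probability
\[
P_0=\exp\Big(-\ell\sum_jz_j+o(\ell)\Big).
\]

Given $T$ and $T'$, let $J$ be the set of $j\le d$ with $T_j'\in\bigcup_{i\le d}T_iK$. Set
\[
v=\sum_{j\le d}t_je_j+\sum_{j\le d,\,j\notin J}t_je_j',\qquad\tau=\sum_{j\le d}t_j^2+\sum_{j\le d,\,j\notin J}t_j^2.
\]
Then $\|v\|^2\le(1+k\eta)\tau$, and $W(v)\ge\tau$ on $F_T\cap F_{T'}$. With $\pi_\emptyset=1$, this gives
\[
P(F_T\cap F_{T'})\le P_0^2\,\pi_J^{-1}e^{(C_z\eta+o(1))\ell}.
\]
For fixed $T$, the $T'$ that produce a given $J$ have $\nu$-mass at most $C_Ke^{\eta\ell}\pi_J$. The second moment inequality for $\sum_T\nu(T)1_{F_T}$ now yields
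\[
P\Big(\bigcup_TF_T\Big)\ge e^{-((C_z+1)\eta+o(1))\ell}.
\]
On this event $\sup_{\G_r}W/r\ge\sum_ja_jt_j$. Gaussian concentration then forces
\[
w(r)\ge\sum_ja_jt_j-\sqrt{2((C_z+1)\eta+o(1))\ell}.
\]
Letting $\eta\to0$ and taking the supremum gives $\liminf w^2/\ell\ge\lambda$. In particular $\lambda<\infty$. Also $\lambda>0$: by Lemma~\ref{scale}, the uniform measure on the centers of a maximal disjoint family of sets $T\Omega$, $T\in A_r(\delta_0)$, makes $(\delta_0,c)$ admissible.

{\it Upper bound.} Fix $\delta>0$; the constants $C$ in this paragraph do not depend on it. By Lemmas~\ref{atoms}(a) and~\ref{scale}, the possible terms $a_j'e_j$ of \eqref{rep} are covered by $(e^\ell/u)^C$ balls of radius $u$, for each $u\le1$. Dudley's bound shows that the terms with $a_j'<\delta$ contribute at most $C\delta\sqrt{\ell+\log(1/\delta)}$ to $W(g)/r$, for all $g$ at once, with probability at least $1/2$. Similarly, with probability tending to one, $W(e)\le C\sqrt\ell$ for all atoms with a place in $A_r(\delta)$. In each representation keep the terms with $a_j'\ge\delta$ and $W(e_j)\ge0$, and list them first. Round $a_j'$ and $W(e_j)/\sqrt{2\ell}$ down to multiples $a_j$ and $\sqrt{z_j}$ of $\delta$. The rounding costs at most $C\delta\sqrt\ell$, and the pair $(a,z)$ lies in a finite set that does not depend on $r$.

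Consider a pair in this set that is not admissible, and put $t_j=\sqrt{2z_j\ell}$. If the pair occurs with places in a given $J$-cylinder, then
\[
\sup W\Big(\sum_{j\in J}t_je_j\Big)\ge\sum_{j\in J}t_j^2,
\]
where the supremum is over orthonormal atoms with places as prescribed by the cylinder. By Lemma~\ref{atoms}(a) this supremum has mean $O(\sqrt\ell)$, and each variable has variance $\sum_{j\in J}t_j^2$. The probability is thus at most $\pi_Je^{O(\sqrt\ell)}$. Summing over the cover of Lemma~\ref{dich}, the pair occurs with probability $o(1)$.

Hence $\sup_{\G_r}W/r\le(\sqrt\lambda+C\delta+o(1))\sqrt\ell$ with probability at least $1/2-o(1)$. By concentration the same bound holds for $w(r)$. Now let $\delta\to0$.

{\it Continuous densities.} If $b^{-2}\le\varphi/\varphi'\le b^2$, the Sudakov--Fernique inequality gives $w_\varphi(r)\le b^2w_{\varphi'}(br)$, and likewise with the densities exchanged. So all positive polynomial densities have the same $L$, and approximation with $b\to1$ proves the last claim. The covering bound for $\G_r/r$ carries over because the norms are equivalent.
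\end{proof}

\subsection{Two facts about trees}

Fix a tree for $f_0$ with $k_0$ leaves. The {\it anchors} of a coordinate are $0$, $1$ and this tree's thresholds in that coordinate. A {\it cut} of a tree is the intersection of a node's box with its splitting hyperplane.

\begin{lemma}\label{tight}
There is $C_0$ such that, in every tree $f$ of the model with $\|f-f_0\|\le\rho$, all but at most $s$ cuts have a threshold within $C_0\rho^2$ of an anchor of their coordinate.
\end{lemma}

\begin{proof}
Suppose not. For $N\to\infty$ there are then radii $\rho_N>0$ and trees $f_N$ with $\|f_N-f_0\|\le\rho_N$ that have more than $s$ cuts farther than $N\rho_N^2$ from the anchors. This forces $N\rho_N^2\le1$. Mark the other cuts; there are at most $k_0-2$ of them. Along a subsequence the shape and the marks are constant and the thresholds converge. In the limit tree we regard cuts as closed sets and allow degenerate boxes.

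Every face across which $f_0$ jumps is covered by marked limit cuts lying in its hyperplane. If a patch of the face were not covered, then for large $N$ the tree $f_N$ would be constant on the normal segments of half-length $\sqrt N\rho_N^2$ through a smaller patch. That would give $\|f_N-f_0\|^2\ge c\sqrt N\rho_N^2$, which is impossible.

For an open box $Q$, let $\chi(Q)$ be the least number of cuts that represents $f_0$ on $Q$. We claim that if $Q$ lies in the box of a node of the limit tree, then at least $\chi(Q)$ marked cuts meet $Q$. We argue from the leaves upward. At a leaf no cut meets $Q$, so $f_0$ is constant on $Q$. At a node that cuts at $x^{(j)}=t$, pass to a child unless this hyperplane splits $Q$. If it does, let $t'\le t$ be the largest number such that $f_0$ jumps somewhere across $Q\cap\{x^{(j)}=t'\}$. A tree for $f_0$ on $Q_+=Q\cap\{x^{(j)}>t\}$ extends down to $t'$ with no new cuts. If there is no such $t'$, then $\chi(Q)=\chi(Q_+)$ and we are done. Otherwise, with $Q_-=Q\cap\{x^{(j)}<t'\}$,
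\[
\chi(Q)\le1+\chi(Q_-)+\chi(Q_+).
\]
No cut meets both $Q_-$ and $Q_+$, and some marked cut in $\{x^{(j)}=t'\}$ meets $Q$ but neither of them. This proves the claim. At the root it gives $k_0-1\le k_0-2$, a contradiction.
\end{proof}

\begin{lemma}\label{bracket}
For $\rho,\delta\le1$, the set $\G_\rho$ of a tree model can be partitioned into at most
\[
C\delta^{-C}\rho^{-2\lfloor s/2\rfloor}\log^s(2/\rho)
\]
classes. Each class has a function $0\le D\le2$ with $\|D\|\le\delta\rho$ such that $|g-g'|\le D$ for all $g,g'$ in the class.
\end{lemma}

\begin{proof}
Call a cut {\it tight} if it lies within $C_0\rho^2$ of an anchor, and {\it free} otherwise. Let each free threshold $t$ point to the nearest anchor or other free threshold in its coordinate, at distance $d(t)$. The distances do not increase along pointers. Cycles of pointers are disjoint and have length at least two, so Lemma~\ref{tight} allows at most $\lfloor s/2\rfloor$ of them. Choose a root in each cycle.

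Let $\eta$ be small. Record the shape of the tree, the pointers and the roots. Record the tight thresholds and the roots to precision $\eta\rho^2$, which takes $C/\eta$ and $C/(\eta\rho^2)$ values for each, respectively. For every other free threshold, record the signed distance to its target to precision $\eta(d(t)+\rho^2)$, which takes $C\eta^{-1}\log(2/\rho)$ values.

Fix one tree with a given record. If $t$ is one of its thresholds and $t'$ is any other threshold or anchor in that coordinate, then among trees with this record
\begin{equation}\label{move}
t\text{ varies by at most }C\eta(|t-t'|+\rho^2).
\end{equation}
Write $g=\sum_Qv_Q1_Q$, where $Q$ runs over the intersections of a leaf with a cell of the grid of anchors. Each side of $Q$ runs from a maximum to a minimum of thresholds and anchors. If its signed length is $l$, then by \eqref{move} its endpoints vary by at most $C\eta(|l|+\rho^2)$. Let $Q^+$ and $Q^-$ be the union and the intersection of $Q$ over all trees with the record.

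If some side has $l\le\sqrt\eta\rho^2$, then $\mathrm{vol}(Q^+)\le C\sqrt\eta\rho^2$, and we bound the oscillation of $v_Q1_Q$ by $2\cdot1_{Q^+}$. Otherwise $\mathrm{vol}(Q^+\setminus Q^-)\le C\sqrt\eta\,\mathrm{vol}(Q^-)$, and $|v_Q|\le Cb$ with $b=\rho\,\mathrm{vol}(Q^-)^{-1/2}$. In this case record $v_Q$ to precision $\eta b$, which takes $C/\eta$ values. The oscillation is then at most $Cb1_{Q^+\setminus Q^-}+\eta b1_{Q^-}$.

Let $D$ be the sum of these bounds, truncated at $2$. Then $\|D\|^2\le C\sqrt\eta\rho^2$. Take $\eta=c\delta^4$.
\end{proof}

\subsection{Primary results}\label{primary}

\begin{restated}
Let $\mathcal F$ be a network, or a tree model with $s\ge1$. There are $L\in\{1,\log\log,\log\}$ and a random variable $\xi\ge0$, not depending on $\sigma$, such that
\[
\frac{p\,\Delta_p}{\sigma^2L(p)}\longrightarrow\xi
\]
in distribution and with all moments. The number $\lambda=(E\xi^2)^{1/2}$ is positive and finite, and
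\[
p^*(m)\sim\big(\lambda mL(m^{2/3})\big)^{2/3},\qquad
I_m(p^*)=\frac{2\sigma^4}m+(3+o(1))\frac{\sigma^4p^*}{m^2}.
\]
If $L\ne1$, then $\xi=\lambda$ is constant, and $Z_p(\hat g)/(\sigma^2L(p))\to\lambda$ in probability. For networks this constant is the one in Theorem~\ref{width}. For trees, $(L,\lambda)=(\log\log,2)$ if $s=1$, and $(L,\lambda)=(\log,2\lfloor s/2\rfloor)$ if $s\ge2$.
\end{restated}

\begin{proof}
{\it Step 1: networks, comparison with $W$.} The map $(\theta,x)\mapsto f_\theta(x)$ is H\"older. So the differences $h=g-g'$ of members of $\G$ satisfy $\|h\|_\infty\le C\|h\|^\alpha$ for some $\alpha\in(0,1]$. Moreover, every set of such differences has a $p^{-2}$-net of size $p^C$ in the supremum norm. With $v=\max(\|h\|,p^{-1/2})$, Bernstein's inequality gives
\[
P\Big(\big||h|_p^2-p\|h\|^2\big|>p^{1-\alpha/4}v^2\Big)\le2e^{-cp^{1-\alpha/2}v^{2-2\alpha}}\le2e^{-cp^{\alpha/2}}.
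\]
Take a union bound over a net. For large $p$, outside an event of probability $e^{-p^c}$,
\begin{equation}\label{design}
\big||h|_p-\sqrt p\|h\|\big|\le p^{-c}(1+\sqrt p\|h\|)\qquad\text{for all differences }h.
\end{equation}
Since $\Delta_p\le1$, the exceptional event does not affect any limit below, and we condition on a design that satisfies \eqref{design}. Let $\mathcal H$ be any set of differences with norms at most $\rho$. The comparison of expected maxima, applied to a net of $\mathcal H$, gives with a smaller $c$
\begin{equation}\label{compare}
\Big|E_\epsilon\sup_{\mathcal H}W_p-\sqrt p\,E\sup_{\mathcal H}W\Big|\le p^{-c}(1+\sqrt p\rho).
\end{equation}

Let $p\rho^2\ge C_1L(p)$ with $C_1$ large. If $\rho/2<\|\hat g\|\le\rho$, then $Z_p(\hat g)\ge0$ implies $2\sigma\sup_{\G_\rho}W_p\ge p\rho^2/8$. The supremum has mean at most $C\rho\sqrt{pL(p)}$, and the variances are at most $4p\rho^2$. Therefore
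\begin{equation}\label{tail}
P(\rho/2<\|\hat g\|\le\rho)\le e^{-cp\rho^2}.
\end{equation}
Summing over dyadic $\rho$ shows that every moment of $p\Delta_p/L(p)$ is bounded. It remains to prove convergence in distribution.

{\it Step 2: networks with $L\ne1$.} Put $\rho_u=u\sigma\sqrt{L(p)/p}$ for fixed $u>0$. Then $L(\rho_u^{-2})\sim L(p)$. Theorem~\ref{width}, \eqref{compare} and concentration give
\[
\sup_{\G_{\rho_u}}W_p=(u\sqrt\lambda+o_P(1))\,\sigma L(p).
\]
Taking $u=\sqrt\lambda$ and using \eqref{design}, we get $\max Z_p\ge(\lambda-o_P(1))\sigma^2L(p)$. On the shell $\rho_{u'}\le\|g\|\le\rho_u$, with $0\le u'<u$, we get
\[
Z_p\le\big(2u\sqrt\lambda-(u')^2+o_P(1)\big)\sigma^2L(p).
\]
The function $2u\sqrt\lambda-u^2$ attains its maximum $\lambda$ only at $u=\sqrt\lambda$. By \eqref{tail} it is enough to consider finitely many thin shells. Both stated limits follow.

{\it Step 3: networks with $L=1$.} An {\it arc} is a family $g^r=f_{\theta(r)}-f_0$, defined for small $r$, with $\theta(r)$ semialgebraic and $\|g^r\|=O(r)$. For two arcs, $r^{-2}\langle g^r,\tilde g^r\rangle$ converges as $r\to0$. This follows from semialgebraicity when $\varphi$ is a polynomial, and by uniform approximation in general. These limits map the arcs into a Hilbert space. Let $\mathcal U$ be the closure of the image. It contains $0$. It also contains a unit vector, because $\Theta$ is connected and so every small norm is attained.

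By Lemma~\ref{scale}, the ball of radius $K$ about $0$ in $\mathcal U$ is covered by $C\delta^{-C}$ balls of radius $\delta K$. So the isonormal Gaussian process $W'$ is continuous on $\mathcal U$, and its expected supremum over that ball is $O(K)$. Hence $Z(u)=2W'(u)-\|u\|^2$ tends to $-\infty$ as $\|u\|\to\infty$ and has a maximizer $\hat u$. The maximizer is almost surely unique, as it is for every continuous Gaussian process with nondegenerate increments on a $\sigma$-compact metric space \cite[Lemma 2.6]{KP}. It is nonzero with positive probability. Put $\xi=\|\hat u\|^2$.

Fix $K$ and $\delta$. Apply semialgebraic choice with the equivalent Lebesgue norm. It gives finitely many arcs $g_j^r$, of norm at most $CKr$, that come within $\delta r$ of each member of $\G_{Kr}$ for all small $r$. Their images $u_j$ come within $\delta$ of each $u\in\mathcal U$ with $\|u\|<K$.

Let $r=\sigma/\sqrt p$. By \eqref{design} and polarization, the vector $(Z_p(g_j^r)/\sigma^2)_j$ converges in distribution to $(Z(u_j))_j$. By \eqref{design}, \eqref{compare} and Dudley's bound, the oscillation of $Z_p$ over distances $\delta r$ in $\G_{CKr}$ tends to zero in probability as $p\to\infty$ and then $\delta\to0$. For compact $F\subset[0,K)$ and $\eta>0$ it follows that
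\[
\limsup_pP(\|\hat g\|/r\in F)\le P\Big(\max_{\mathrm{dist}(\|u_j\|,F)\le2\delta}Z(u_j)\ge\max_jZ(u_j)-\eta\Big)+o(1)
\]
as $\delta\to0$. Let $\delta\to0$, then $\eta\to0$, then $K\to\infty$. By continuity and uniqueness the bound becomes $P(\|\hat u\|\in F)$. Together with tightness from \eqref{tail}, this proves $p\Delta_p/\sigma^2\to\xi$ in distribution.

{\it Step 4: trees.} Let $H=\log\log p$ if $s=1$, and $H=\lfloor s/2\rfloor\log p$ otherwise. Write $Y=Z_p/(2\sigma^2)$ and $\mathcal K(g)=p\|g\|^2/(2\sigma^2)$. We must show that $Y(\hat g)/H$ and $\mathcal K(\hat g)/H$ tend to one.

Work inside one leaf of $f_0$. Suppose that a slab of this leaf contains $N$ sample points whose $\epsilon_i$ sum to $S$. Shifting the value on the slab by $\sigma S/N$ adds $S^2/(2N)$ to $Y$.

If $s\ge2$, cut the leaf into $\lfloor p/\log^2p\rfloor$ equal slabs. With probability tending to one, all of them have $N\asymp\log^2p$. The variables $S/\sqrt N$ are independent standard Gaussians, and the spare leaves suffice to isolate the $\lfloor s/2\rfloor$ largest.

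If $s=1$, fix an integer $b\ge2$ and use the slabs at one end of the leaf that contain $N=b^j\in[\sqrt p,cp]$ points. There are $\asymp\log p$ of them, with correlations at most $b^{-1/2}$. Apply Slepian's inequality and let $b\to\infty$. In both cases the shifts are uniformly $o_P(1)$, so the values stay in $[-B,B]$, and
\begin{equation}\label{gain}
Y(\hat g)\ge(1-o_P(1))H.
\end{equation}

For the converse, take a class from Lemma~\ref{bracket} and any $g$ in it. The differences $g'-g$ form a VC-subgraph class of bounded index with envelope $D$. So the supremum of $W_p$ over the class has conditional mean at most $C|D|_p$, and the variances are at most $(|g|_p+|D|_p)^2$. Also $|g'|_p^2\ge|g|_p^2-2|g|_p|D|_p$. For $0<|\eta|\le1/2$, concentration gives
\[
\log E_\epsilon e^{(1+\eta)\sup Y}\le1+\Big(\frac\eta{2\sigma^2}+C\eta^2\Big)|g|_p^2+C\eta^{-2}|D|_p^2,
\]
with $C$ independent of $\eta$ and $\delta$. Apart from the $1$, the right side is a sum of $p$ i.i.d.\ terms $\zeta(x_i)$. As $g$ and $D$ are bounded,
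\[
e^\zeta-1\le\big(\eta/(2\sigma^2)+C\eta^2\big)g^2+C_\eta D^2.
\]
Choose $\delta$ with $C_\eta\delta^2\le\eta^2$. Averaging over the design yields
\begin{equation}\label{mgf}
Ee^{(1+\eta)\sup Y}\le\exp\big(1+\eta\mathcal K(g)+C\eta^2p\rho^2\big).
\end{equation}
For $\rho\ge p^{-1/2}$ there are at most $e^{(1+o(1))H}$ classes.

First take $\eta$ to be a small negative constant, and apply \eqref{mgf} to the classes that contain some $g$ with $\|g\|>\rho/2$. Since $Y(\hat g)\ge0$, this proves \eqref{tail} for trees. So the moments are bounded, and we may restrict to $p\rho^2=KH$ for a large fixed $K$.

Next fix $\tau>0$, and consider a class that contains some $g$ with $|\mathcal K(g)-H|\ge\tau H$. Give $\eta$ the sign opposite to that of $\mathcal K(g)-H$. Markov's inequality and \eqref{mgf} give
\[
P\big(\sup Y\ge(1-\eta^2)H\big)\le\exp\big(1-H-|\eta|\tau H+CK\eta^2H\big).
\]
For small $|\eta|$ the sum over these classes tends to zero. By \eqref{gain}, $\hat g$ lies in none of them with probability tending to one, so $\mathcal K(\hat g)/H\to1$. Finally, \eqref{mgf} with small $\eta>0$, summed over all classes, gives $P(\sup_{\G_\rho}Y\ge(1+\tau)H)\to0$. Thus $Y(\hat g)/H\to1$.

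{\it Step 5: the split.} Given the training set, the test losses are i.i.d.\ with mean $\sigma^2+\Delta_p$ and variance $2\sigma^4+4\sigma^2\Delta_p+\mathrm{Var}(\hat g(x)^2)$. The last term is at most $\Delta_p$. Hence
\[
I_m(p)-\frac{2\sigma^4}m=E\Delta_p^2+\frac{2\sigma^4p}{m(m-p)}+\frac{v_p}{m-p},\qquad0\le v_p\le CE\Delta_p .
\]
We have shown that $E\Delta_p^2\sim\sigma^4\lambda^2L(p)^2/p^2$. Also $E\Delta_p^2>0$ for each $p$. Indeed, with positive probability some $g$ has $Z_p(g)>0$; then $\hat g$ is nonzero at an interior sample point, and so on a set of positive measure.

Let $p_0=(\lambda mL(m^{2/3}))^{2/3}$ and $p=up_0$. Uniformly for $1/2\le u\le2$,
\[
\frac{m^2}{\sigma^4p_0}\Big(I_m(p)-\frac{2\sigma^4}m\Big)=u^{-2}+2u+o(1).
\]
For $u\le1/2$ the term $E\Delta_p^2$ alone makes the left side at least $4-o(1)$. For $u\ge2$ the next term alone makes it at least $4$. The function $u^{-2}+2u$ attains its minimum $3$ only at $u=1$, which completes the proof.
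\end{proof}

Both $L$ and $\lambda$ can depend on the unknown $f_0$. Because the learning curve has an exact asymptotic form, they need not be identified in order to find the split.

\begin{corollary}\label{auto}
Divide the data into $J=\lfloor m/q\rfloor$ disjoint blocks of size $q=\lfloor m^{2/3}\rfloor$, and let $\hat f^{(j)}$ be the fit on block $j$. Let $\hat\sigma^2$ be the mean squared residual of $\hat f_m$, and put
\[
D_j=\frac1m\sum_{i\le m}\big(\hat f^{(j)}(x_i)-\hat f_m(x_i)\big)^2,\qquad
\hat p=\Big(\frac{m^2q^2}{J\hat\sigma^4}\sum_{j\le J}D_j^2\Big)^{1/3}.
\]
For every model in Theorem~\ref{main}, $\hat p/p^*(m)\to1$ in probability.
\end{corollary}

\begin{proof}
The squared differences $h^2$ of members of $\mathcal F$ form a bounded semialgebraic family, hence a VC-subgraph class. The relative deviation inequality for such classes \cite{Hau} gives
\[
\sup_h\big||h|_m/\sqrt m-\|h\|\big|=O_P\big(\sqrt{\log m/m}\big).
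\]
By Theorem~\ref{main}, $\|\hat f_m-f_0\|$ obeys the same bound. So $\hat\sigma\to\sigma$ in probability, and $\sqrt{D_j}=\|\hat f^{(j)}-f_0\|+o_P(q^{-1/2})$ uniformly in $j$. The variables $q\|\hat f^{(j)}-f_0\|^2/(\sigma^2L(q))$ are i.i.d., their second moment tends to $\lambda^2$, and their fourth moment is bounded. Chebyshev's inequality gives $\hat p^3/(\lambda mL(q))^2\to1$ in probability.
\end{proof}

\subsection{Examples}

For linear regression $f_\theta(x)=\theta\cdot x$, with the true parameter interior to $\Theta$, the space $\mathcal U$ is $\mathbb R^n$ and $\xi$ is $\chi^2_n$. Thus $\lambda^2=n(n+2)$, which is the constant of \cite{D1}.

Suppose that a fully connected ReLU network with weights in $[-B,B]$ represents $f_0$ while leaving unused three units of its first layer and one unit of each later hidden layer. These units can add a ridge $a(h-|x^{(1)}-t|)_+$. Taking $h=r^{1/2}$ and $a\asymp r^{1/4}$ gives $cr^{-1/2}$ orthogonal members of $\G$ of norm $r$. So $w(r)^2\ge c\log(1/r)$ and $L=\log$. Even this small amount of overparameterization makes $p^*/m^{2/3}$ diverge.

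The constant $\lambda$ is not a count of parameters. Take the uniform density on $[0,1]$, $f_0=0$, a fixed $\kappa>0$, and two bumps with tied weights,
\[
f(x)=a\big[(h-|x-t_1|)_++\kappa(h-|x-t_2|)_+\big],
\]
where $|a|\le1$, $0\le h\le0.1$, $t_1\in[0.1,0.4]$ and $t_2\in[0.6,0.9]$. A bump of norm $\asymp r$ has width at least $cr^{2/3}$. So each bump has $e^{(1/3+o(1))\ell}$ essentially different places, where $\ell=\log r^{-2}$, and the two centers can be chosen independently. This gives
\[
\lambda=\frac23\cdot\frac{(1+\kappa)^2}{1+\kappa^2},
\]
which varies continuously with $\kappa$.

\section{Discussion}

For the networks and trees considered here, the split formula for linear regression remains valid once $\sqrt{n(n+2)}$ is replaced by the effective dimension $\lambda L(m^{2/3})$, and Corollary~\ref{auto} measures that dimension from the data. When $L\ne1$, the gain on the training set and the loss on new data agree to first order. The quantity $\lambda L(p)$ then plays the part that the number of parameters plays in Akaike's criterion.

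The results are asymptotic, with no rate, and we expect slow convergence on the $\log\log$ scale. They concern global least squares in a fixed, correctly specified model. Gradient descent and greedy tree growing may overfit differently. For a given deep architecture, \eqref{lambda} characterizes $\lambda$ but does not give it in closed form. Evaluating it in terms of the widths and the depth is a natural next problem.

\end{document}
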